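# Walking in circles without knowing it: The price of unmerged states in Monte-Carlo planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** You are lost in a forest. It has only $S$ clearings, but they carry no signs, so you never notice a return and your map grows into an infinite tree. You have a simulator, $K$ actions, at most $N$ outcomes per action, and a horizon $H=1/(1-\gamma)$. How many simulations tell you, within $\varepsilon$, what your position is worth? We show that the answer is
$$\big(K\min\{N,H\}\big)^{\Theta(S)}\,H^{\Theta(1)}\,\varepsilon^{-2}.$$
The good news is that you get the exact Monte-Carlo rate, for every discount factor, with no action gaps, and even if $N=\infty$. The bad news is that for $N=\infty$ the horizon is raised to a power proportional to $S$, even if someone hands you the whole transition table. What you need in such a forest is a few landmarks of your own. CAIRN builds them.

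## 1 Introduction

A Monte-Carlo planner estimates the optimal value of one state of a Markov decision process (MDP) by calling a generative model. Grill, Valko and Munos [1] pose this problem on a tree of alternating maximum (MAX) and average (AVG) nodes. They point out that one state may appear at many nodes, and that leaving these duplicates unmerged may increase the difficulty. We ask *by how much*.

Merging requires recognizing a state, and a black-box simulator may not allow this. Its saved states can be opaque, or can contain details that never affect a reward. We therefore suppose that the tree unfolds an MDP with at most $S$ states, but that the planner never sees which state a node represents. If the states could be named and queried, $\widetilde O(SKH^3/\varepsilon^2)$ calls would suffice [2]. On an arbitrary tree, the exponent of $1/\varepsilon$ grows with $H$. We determine the sample complexity between these two settings.

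### 1.1 Related work

Sparse sampling [3] works on every tree, at a cost that is not polynomial in $1/\varepsilon$. Beck et al. [4] obtain a polynomial cost, with an exponent that grows as $\gamma\to1$. The bounds for TrailBlazer [1] have exponent $\max\{2,\log(N\kappa)/\log(1/\gamma)+o(1)\}$ or $2+d$, where $\kappa$ and $d$ measure the near-optimal nodes. A small $S$ does not make these quantities small: one state with identical actions gives $\kappa=K$ and $d=\infty$. Belomestny [5] obtains exponent two from known Lipschitz rewards and continuity of the transitions. Our nodes have no such geometry. Leurent and Maillard [6] analyze the gain from merging states that can be recognized.

The closest bounds are due to Sekhari et al. [7]. In an episodic MDP of rank $d$, they compete with a finite policy class $\Pi$ using $\widetilde O(H^{4d}K^{3d}\log|\Pi|/\varepsilon^2)$ episodes, and they show that a factor $(H/d)^{\Omega(d)}$ is necessary. Neither result covers our problem. We compete with *all* policies on the tree, so $\log|\Pi|$ is unbounded. Our planner may also branch from any node it has reached, which their lower bound does not allow. Krishnamurthy, Li and Sekhari [8] allow branching in block MDPs and recognize states by simulating from them. Their polynomial bound needs both a policy class and an exploratory reset distribution.

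Testing an opaque process by copying it goes back to Larsen and Skou [9]. Our algorithm adds one state per counterexample, as in Angluin's method [10]. It groups states by Bellman residual, as do Bertsekas and Castañon [11]. It also uses multilevel sampling [12] and Levin's economical work investment (see [13]).

### 1.2 Our contributions

**Any number of next states.** CAIRN makes $(KH)^{O(S)}/\varepsilon^2$ calls. There is no logarithm of $1/\varepsilon$. We assume no gap, no separation between states and no lower bound on transition probabilities.

**Finite number of next states.** A second planner makes $(KN)^{O(S)}H^4/\varepsilon^2$ calls. The horizon disappears from the base of the exponential.

**Lower bounds.** Every planner needs $(K\min\{N,H\})^{\Omega(S)}H^2/\varepsilon^2$ calls. The factor $K^{\Omega(S)}$ comes from the classical combination lock [14]. The factor $\min\{N,H\}^{\Omega(S)}$ is the new part. It holds with two actions and a *known* MDP.

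## 2 The algorithm

**The objective.** Consider an MDP with at most $S$ states, $K\ge2$ actions, rewards in $[0,1]$ with means $r_a(s)$, and transition matrices $P_a$. Its optimal value $V$ is the fixed point of $Tf=\max_a(r_a+\gamma P_af)$.

A tree *unfolds* this MDP if every MAX node $x$ has a hidden state $s(x)$ and $K$ AVG children $(x,a)$, such that:

- the reward at $(x,a)$ has the law of the MDP's reward at $(s(x),a)$;
- the hidden state of a child drawn from $(x,a)$ has law $P_a(s(x),\cdot)$.

Each AVG node has at most $N$ children, and siblings may share a hidden state. The case $N=\infty$ imposes no restriction. We write $f(x)$ for $f(s(x))$, and $x_0$ for the root.

The planner may call $(x,a)$ for any MAX node $x$ that it has reached. It receives a reward and a child, drawn independently of each other and of earlier calls. It can tell whether it has seen this child before, and learns nothing else from its name.

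Let $n^\star$ be the smallest $n$ for which some planner, knowing $S,K,N,\gamma$ and making at most $n$ calls, estimates $V(x_0)$ within $\varepsilon$ with probability at least $3/4$ on every such tree. Taking a median gives confidence $1-\delta$ at an extra factor $O(\log(1/\delta))$. Throughout, $0<\varepsilon\le H$, and $c,C$ denote positive absolute constants whose values may change.

### 2.1 Description of the algorithm

All routines below use fresh calls and ignore the names of nodes. Hence the law of a routine's output depends only on the hidden state where it starts.

**Probes.** A *probe* of amplitude $A$ and cost $L$ is a routine that makes at most $L$ calls and returns a number in $[-A,A]$. Its *weight* is $A^2L$. Given an accuracy $\tau$ and $\alpha\in(0,1]$, the routine $\mathrm{MEAN}(\tau,\alpha)$ returns $0$ if $A\le\tau$. Otherwise it averages $\lceil 2A^2\tau^{-2}\log(2/\alpha)\rceil$ runs of the probe. By Hoeffding's inequality, it estimates the probe's mean within $\tau$ with probability at least $1-\alpha$. Its number of calls is at most
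$$4A^2L\,\tau^{-2}\log(2/\alpha).\tag{1}$$

**Value functions.** In round $i$, CAIRN builds a randomized classifier $\mathrm{CLASS}_i$ with outputs in $\{1,\dots,i\}$, and a vector $v_i\in[-A_i,A_i]^i$. These define
$$g_i(x)=\mathbb E\big[v_i(\mathrm{CLASS}_i(x))\big],\qquad f_j=\sum_{i=1}^j g_i,\qquad e_j=Tf_j-f_j,$$
with $f_0=0$. The expectation is over one new run of the classifier.

**Residuals.** We have $e_j=\max_a q_{j,a}$, where
$$q_{j,a}=r_a+\sum_{i=1}^j(\gamma P_ag_i-g_i).$$
Each term is the mean of a probe. For term $0$, the probe draws a reward. For term $i\ge1$, it draws a child $y$ of $(x,a)$ and returns $\gamma v_i(\mathrm{CLASS}_i(y))-v_i(\mathrm{CLASS}_i(x))$.

The routine $\mathrm{RES}_j(x,\tau,\alpha)$ estimates term $i$, for each action, by $\mathrm{MEAN}(2^{i-j-1}\tau,\,2^{i-j-1}\alpha/K)$. It returns the sums $\hat q_a$ and their maximum $\hat e$. With probability at least $1-\alpha$, all of these are within $\tau$ of their targets.

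**The pool.** The nodes $x_1,x_2,\dots$ are the endpoints of independent walks from the root. Each walk uses uniform actions and has a length uniform on $\{0,\dots,S-1\}$. A pool node is drawn when first needed, and then kept. We write $\mu$ for the law of $s(x_1)$.

**Algorithm 1: CAIRN.** Set
$$\eta=\frac{\varepsilon}{432\,S^2(3KH)^S},\qquad \beta=\frac1{40KS^2},\qquad \tau_{j,n}=3^jn\eta .$$
To *abort* means to output $0$. For $j=1,\dots,S+1$:

1. **Scan.** For every $n\ge 1$ with $\tau_{j,n}<1+2\sum_{i<j}A_i$, obtain $\hat e_n$ from $\mathrm{RES}_{j-1}(x_n,\tau_{j,n},\beta/n^2)$. Flag $n$ if $|\hat e_n|\ge8\tau_{j,n}$.

2. **Stop.** If nothing is flagged, estimate each $g_i(x_0)$, $i<j$, by $\mathrm{MEAN}(\varepsilon/(2S),\beta/S)$ and output the sum.

3. **Place a cairn.** Take the flagged $n$ with the largest $|\hat e_n|$. Set $z_j=x_n$, $t_j=|\hat e_n|$ and $A_j=4Ht_j$. Abort if $j=S+1$, or if $j\ge2$ and $t_j>19Ht_{j-1}$.

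4. **Define $\mathrm{CLASS}_j(x)$.** For $i=j,j-1,\dots,2$, it runs $\mathrm{RES}_{i-1}(x,\,t_i/8,\,2^{i-j}/(16H))$, and it returns the first $i$ for which $|\hat e|>t_i/2$. If there is none, it returns $1$.

5. **Correct.** For each $i\le j$, obtain $(\hat q_a(i))_a$ from $\mathrm{RES}_{j-1}(z_i,\eta/2,\beta)$. Let row $i$ of $\hat\Pi$ be the empirical law of $\mathrm{CLASS}_j(z_i)$. Let row $i$ of $\hat P_a$ be the empirical law of $\mathrm{CLASS}_j$ at a freshly drawn child of $(z_i,a)$. Use $\lceil32A_j^2\eta^{-2}\log(2^S/\beta)\rceil$ runs per row. Choose $v_j\in[-A_j,A_j]^j$ solving
$$\hat\Pi v=\max_a\big(\hat q_a+\gamma\hat P_av\big),\tag{2}$$
and abort if there is no such solution.

## 3 Key ideas

### 3.1 The residual is a fingerprint

Equation (2) makes the Bellman residual almost vanish at every cairn. A node with a large residual therefore has a hidden state that no cairn has, so at most $S$ cairns are placed. The same residual gives a test that separates the new cairn from all earlier ones. The classifier has to be reliable only at the cairns. It may even err there with probability of order $1/H$, because $\hat\Pi$ accounts for these errors.

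### 3.2 Expensive tests carry small corrections

Detecting a residual of size $t$ has a cost proportional to $t^{-2}$, while the correction it calls for has amplitude $4Ht$. The scale $t$ cancels in the weight. Each round therefore multiplies the weight by a factor that depends only on $K$ and $H$. This is why nesting $S$ simulations does not raise the exponent of $1/\varepsilon$.

### 3.3 Rare states get a coarse look

A state of probability $p$ first appears near position $1/p$ of the pool, where the tolerance is proportional to $\eta/p$. This suffices to control the average residual, and the costs $(n\eta)^{-2}$ are summable. The tolerances triple in each round. Thus a small correction cannot push a large, previously tolerated residual over its threshold and spoil the cancellation above.

## 4 CAIRN gets there, and there is no shortcut: upper and lower bounds

We begin with consistency. All proofs are in the appendix.

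**Theorem 1.** *On every tree that unfolds an MDP with at most $S$ states, the output of CAIRN is within $\varepsilon$ of $V(x_0)$ with probability at least $3/4$.*

### 4.1 Sample complexity for any number of next states

**Theorem 2.** *On every tree, whatever its number of hidden states, CAIRN with parameter $S$ makes at most $(CK^4H^5)^{S+1}/\varepsilon^2$ calls.*

### 4.2 Sample complexity for few next states

When $N$ is small, it is better to expand the tree to depth $2S$ and fit a small MDP to it.

**Theorem 3.** *If $N<\infty$, then $n^\star\le CS^3\log(KN)\,(KN)^{2S}H^4/\varepsilon^2$.*

### 4.3 Lower bounds

**Theorem 4.** *Let $S\ge4$, $H\ge8$ and $\varepsilon\le2^{-S}H/3$.*

*(a) For every $N\ge1$,*
$$n^\star\ge(K\gamma^2)^{S-2}\,\frac{H^2}{48\,\varepsilon^2}.$$

*(b) For every even integer $m$ with $8\le m\le\min\{N,H\}$,*
$$n^\star\ge\Big(\frac m{1536}\Big)^{\lfloor(S-4)/6\rfloor}\frac{H^2}{72\,\varepsilon^2}.$$
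*This holds even if the planner is given the MDP and is told that the root is in one of two specified states.*

**Corollary 1.** *For $S\ge10$, $K\ge2$, $1\le N\le\infty$, $H\ge8$ and $\varepsilon\le2^{-S}H/3$,*
$$c\,\big(K\min\{N,H\}\big)^{cS}\,\frac{H^2}{\varepsilon^2}\;\le\;n^\star\;\le\;\big(K\min\{N,H\}\big)^{CS}\,\frac{H^4}{\varepsilon^2}.$$

## 5 Discussion

### 5.1 On knowing the number of states

A planner that must be correct on *all* trees cannot benefit from a small $S$. Apply the proof of Theorem 4(a) with the largest depth $D$ such that $\gamma^DH\ge12\varepsilon$. It shows that this planner makes at least $3K^D$ calls in expectation on a tree with one hidden state. For fixed $K$ and $\gamma$, this is of order $\varepsilon^{-\log K/\log(1/\gamma)}$. So no sharper analysis of a general planner could give Theorem 2.

With a fixed budget $n$, however, $S$ need not be known. We use Lepski's method [15]. For $u\ge1$, put $\varepsilon_u=(C'K^4H^5)^{(u+1)/2}/\sqrt n$. If $\varepsilon_u>H$, let $\hat V_u=0$. Otherwise let $\hat V_u$ be the median of $O(\log 2u)$ runs of CAIRN with parameters $(u,\varepsilon_u)$, enough to fail with probability at most $1/(8u^2)$ when $u\ge S$. By Theorem 2, the total cost is at most $n$ for a large absolute constant $C'$.

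Output $\hat V_u$ for the smallest $u$ such that $|\hat V_u-\hat V_{u'}|\le2\varepsilon_{u'}$ for all $u'>u$. With probability at least $3/4$, all estimates with index at least $S$ are accurate. Then $S$ itself qualifies, and the error is at most $3\varepsilon_S=(KH)^{O(S)}/\sqrt n$.

### 5.2 Why the finite and infinite cases differ

A transition of probability $1/H$ can decide the value. When $N$ is small, repeated calls expose it as a rarely returned child. When $N\ge H$, it can hide among about $H$ equally likely siblings. Finding it then requires testing the siblings, and each test can be a problem of the same kind. Theorem 4(b) builds this recursion with six states per level.

The constants in the exponents remain open. For fixed $S$, $N=\infty$ and small $\varepsilon$, our bounds place the exponent of $H$ between about $S/6$ and $5S$. We have not optimized the numerical constants, and we make no claim about the running time of the fit in Theorem 3.

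## A Consistency

For the empirical law $\hat p$ of $n$ independent draws from a law $p$ on at most $S$ points, Hoeffding's inequality and a union bound over subsets give
$$\mathbb P\big[\|\hat p-p\|_1>\zeta\big]\le2^Se^{-n\zeta^2/2}.\tag{3}$$

Let $\mathcal E$ be the event that all estimates requested directly in steps 1, 2 and 5 meet their accuracies. For the matrix rows in round $j$, this means an $\ell_1$ error of at most $\eta/(4A_j)$. The event requires nothing of the estimates made *inside* a classifier, whose errors are part of that classifier's law. Conditioning on the past at each request, we get
$$\mathbb P[\mathcal E^c]\le\big(2(S+1)+1+S^2(K+2)\big)\beta\le1/8.$$

**Lemma 1.** *On $\mathcal E$, CAIRN does not abort. If it stops in round $j$, then $|e_{j-1}(x_n)|\le3^{S+3}n\eta$ for all $n\ge1$.*

*Proof.* We regard the whole pool as drawn in advance. Consider the scan in round $j$. Since $|e_{j-1}|\le1+2\sum_{i<j}A_i$, an index that is not scanned satisfies $|e_{j-1}(x_n)|\le\tau_{j,n}$. Therefore
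$$\begin{aligned}&|e_{j-1}(x_n)|\le9\tau_{j,n}&&\text{if $n$ is not flagged},\\ &\tfrac78|\hat e_n|\le|e_{j-1}(x_n)|\le\tfrac98|\hat e_n|&&\text{if $n$ is flagged}.\end{aligned}\tag{4}$$
The first line proves the second assertion, since $j\le S+1$.

We now show by induction that every round $j$ which places a cairn is completed, that $z_1,\dots,z_j$ have distinct hidden states, and that
$$|e_j(z_l)|\le\eta\qquad(l\le j).\tag{5}$$

*The state is new.* We have $t_j\ge8\eta$, so (4) gives $|e_{j-1}(z_j)|\ge7\eta$. By (5) for round $j-1$, the state $s(z_j)$ differs from those of the earlier cairns. In particular, $j\le S$.

*The scale grows slowly.* Let $j\ge2$ and $z_j=x_n$. Then $t_j\ge8\tau_{j,n}=24\tau_{j-1,n}$. Also $\|e_{j-1}-e_{j-2}\|_\infty\le2A_{j-1}=8Ht_{j-1}$. Using (4) in rounds $j$ and $j-1$,
$$\tfrac78t_j\le|e_{j-1}(x_n)|\le9\tau_{j-1,n}+\tfrac98t_{j-1}+8Ht_{j-1}\le\tfrac38t_j+\big(\tfrac98+8H\big)t_{j-1}.$$
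Hence $t_j\le19Ht_{j-1}$, and step 3 does not abort.

*The classifier recognizes the cairns.* Run $\mathrm{CLASS}_j$ at $z_l$. With probability at least $1-\sum_{i\le j}2^{i-j}/(16H)\ge1-1/(8H)$, all its estimates are accurate. In that case, every test $i>l$ sees $|\hat e|\le\eta+t_i/8\le t_i/4$, by (5) for round $i-1$. If $l\ge2$, test $l$ sees $|\hat e|\ge3t_l/4$, by (4). The output is therefore $l$.

*Equation (2) has a small solution.* In the operator norm induced by $\ell_\infty$, the previous step gives
$$\|I-\hat\Pi\|\le\frac2{8H}+\frac\eta{4A_j}\le\frac1{2H}.$$
Thus $\Phi(v)=(I-\hat\Pi)v+\max_a(\hat q_a+\gamma\hat P_av)$ is a contraction with modulus $\gamma+1/(2H)=1-1/(2H)$. Its fixed point is the unique solution of (2). By (4), and by (5) for round $j-1$, we have $\|\Phi(0)\|_\infty\le\frac98t_j+\eta/2\le2t_j$. The solution thus has norm at most $4Ht_j=A_j$, and step 5 does not abort.

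*The true residual is small.* We have
$$e_j(z_l)=\max_a\big[q_{j-1,a}(z_l)+\gamma P_ag_j(z_l)\big]-g_j(z_l).$$
Its empirical counterpart is zero by (2). The two differ by at most $\eta/2+2A_j\cdot\eta/(4A_j)=\eta$. This proves (5). ∎

**Lemma 2.** *For every function $f$ on the hidden states, with $e=Tf-f$,*
$$|V(x_0)-f(x_0)|\le S(KH)^S\sum_y\mu(y)|e(y)|.$$

*Proof.* For a stationary policy $\pi$, let $G_\pi=\sum_{t\ge0}\gamma^tP_\pi^t$. If $\pi^\star$ is optimal and $\pi_f$ is greedy for $f$, then
$$G_{\pi_f}e=V^{\pi_f}-f\le V-f\le G_{\pi^\star}e.$$
It suffices to show that $G_\pi(s_0,y)\le S(KH)^S\mu(y)$, where $s_0=s(x_0)$.

Give each edge $(s,s')$ the weight $\gamma P_\pi(s,s')$, and each walk the product of its edge weights. Then $G_\pi(s_0,y)$ is the total weight of the walks from $s_0$ to $y$. Cut such a walk at its last visit to $s_0$, follow the next edge, and repeat. This writes it as a self-avoiding path of length $h<S$, with a closed walk attached at each of its $h+1$ states. The closed walks at one state have total weight at most $H$. With $U=K^{-1}\sum_aP_a$, we have $P_\pi\le KU$ entrywise, so
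$$G_\pi(s_0,y)\le\sum_{h<S}H^{h+1}P_\pi^h(s_0,y)\le(KH)^S\sum_{h<S}U^h(s_0,y)=S(KH)^S\mu(y).\qquad∎$$

### A.1 Proof of Theorem 1

For $\mu(y)>0$, let $I_y$ be the first $n$ with $s(x_n)=y$. Since $\mathbb E[I_y]=1/\mu(y)$, Markov's inequality gives $\sum_y\mu(y)I_y\le8S$ with probability at least $7/8$. With probability at least $3/4$, both this bound and $\mathcal E$ hold.

Let $f$ be the final function and $e$ its residual. Lemma 1 gives $|e(y)|\le3^{S+3}I_y\eta$. By Lemma 2,
$$|V(x_0)-f(x_0)|\le S(KH)^S\cdot8S\cdot3^{S+3}\eta=\varepsilon/2.$$
Step 2 adds an error of at most $\varepsilon/2$. ∎

## B Sample complexity

Let $L_j$ be one plus the maximal number of calls made by $\mathrm{CLASS}_j$. Put $w_j=A_j^2L_j$, $w_0=1$ and $B=2^{23}K^2H^3$. The next two lemmas are deterministic.

**Lemma 3.** *If $w_i\le B^i$ for all $i\le j$, then $\mathrm{RES}_j(x,\tau,\alpha)$ makes at most $512K^2B^j\tau^{-2}\log(2/\alpha)$ calls.*

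*Proof.* For $i\ge1$, the probe for term $i$ has amplitude $2A_i$ and cost at most $2L_i$. So the weight of term $i$ is at most $8w_i$, and this also holds for $i=0$. Put $d=j+1-i$. By (1), the $K$ estimates of this term cost at most
$$32K\,4^dw_i\,\tau^{-2}\log(2^{d+1}K/\alpha)\le32K^2\,8^dw_i\,\tau^{-2}\log(2/\alpha).$$
Finally, $\sum_{i=0}^j8^{j+1-i}B^i\le16B^j$. ∎

**Lemma 4.** *Every round $j$ that passes step 3 satisfies $w_j\le B^j$.*

*Proof.* We use induction on $j$. The number $t_1$ is an average of rewards, so $t_1\le1$. Step 3 enforces $t_j\le(19H)^{j-i}t_i$ for $i\le j$. Lemma 3 and the inequality $\log(32H2^{j-i})\le4H2^{j-i}$ give
$$L_j\le1+2^{17}K^2H\sum_{i=2}^j2^{j-i}B^{i-1}t_i^{-2}.$$
Multiply by $A_j^2=16H^2t_j^2$. Since $722H^2\le B/2$,
$$w_j\le16H^2(19H)^{2(j-1)}+2^{21}K^2H^3\sum_{i=2}^j(722H^2)^{j-i}B^{i-1}\le\big(16H^2+2^{22}K^2H^3\big)B^{j-1}\le B^j.\qquad∎$$

### B.1 Proof of Theorem 2

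We use Lemmas 3 and 4, and the fact that $\eta\le\min\{1,\varepsilon/(2S)\}$.

- Each scan costs at most $512K^2B^S\eta^{-2}\sum_n n^{-2}\log(2n^2/\beta)$.
- Since $A_i\le B^{i/2}$, at most $3B^S/\eta$ pool nodes are drawn, each with fewer than $S$ calls.
- Each execution of step 5 costs at most $CSK^2B^S\eta^{-2}\log(2^S/\beta)$.
- Step 2 costs at most $4SB^S\eta^{-2}\log(2S/\beta)$.

The total is at most $CS^3K^3B^S\eta^{-2}$. Substituting $B$ and $\eta$ proves the theorem. ∎

### B.2 Proof of Theorem 3

Let $\zeta=\varepsilon/(4SH^2)$, and count depth in transitions. Starting at the root, expand every reached MAX node of depth less than $2S$, by calling each of its AVG children $n=\lceil CS\log(KN)/\zeta^2\rceil$ times. At most $2(KN)^{2S}$ AVG nodes are sampled, which gives the stated cost.

A *fit* is an MDP with at most $S$ states, together with a labeling of the reached MAX nodes by its states, such that at every sampled AVG node:

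- the empirical mean reward is within $\zeta$ of the model's;
- the empirical law of the children's labels is within $\zeta$ of the model's, in $\ell_1$.

The planner outputs the value of the root's label in any fit, or $0$ if there is none. By Hoeffding's inequality and (3), the true MDP and labeling form a fit with probability at least $3/4$. It remains to show that the root values of any two fits differ by at most $\varepsilon$. We use approximate partition refinement (compare [16]).

Take the disjoint union of the two MDPs, and let $\mathcal P_0$ be the trivial partition of its states. Call $u,v$ *$h$-neighbors* if they share a cell of $\mathcal P_h$ and, for every $a$,
$$|r_a(u)-r_a(v)|\le2\zeta,\qquad\sum_{Z\in\mathcal P_h}|P_a(u,Z)-P_a(v,Z)|\le2\zeta.$$
Let $\mathcal P_{h+1}$ consist of the connected components of this relation.

We claim that the two labels of a node of depth at most $2S-h$ share a cell of $\mathcal P_h$. This is clear for $h=0$. If it holds for $h$, then at a node of depth at most $2S-h-1$ the two labelings induce the same empirical laws on the cells of $\mathcal P_h$. The node's labels are thus $h$-neighbors, which proves the claim for $h+1$.

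There are at most $2S$ states, so $\mathcal P_{h+1}=\mathcal P_h$ for some $h<2S$. Two states in one cell are then joined by fewer than $2S$ neighbor steps. Their rewards, and their laws on cells, therefore differ by at most $4S\zeta$.

Let $\omega$ be the largest oscillation of $V$ on a cell. Write $V$ as a function that is constant on cells, with values in $[0,H]$, plus a function with values in $[0,\omega]$. The Bellman equation gives
$$\omega\le4S\zeta+\gamma(4S\zeta H+\omega)=4S\zeta H+\gamma\omega.$$
Hence $\omega\le4S\zeta H^2=\varepsilon$. By the claim, the two labels of the root share a cell. ∎

## C Lower bounds

If two root values differ by more than $2\varepsilon$, the corresponding output laws of a valid planner are at total variation distance at least $1/2$.

### C.1 Proof of Theorem 4(a)

Let $D=S-2$ and $\theta=3\varepsilon/(\gamma^DH)\le1/4$. All transitions are deterministic. In the null tree, every reward is a fair bit. For a word $w$ of $D$ actions, the tree $\mathcal T_w$ differs only in that the rewards after playing $w$ are Bernoulli with mean $1/2+\theta$. It unfolds a chain of $D$ states and two absorbing states, and its value is larger by $3\varepsilon$.

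Suppose that the planner makes $n$ calls in expectation on the null tree. For some $w$, at most $n/K^D$ of them in expectation fall below $w$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most
$$\frac n{K^D}\cdot\frac12\log\frac1{1-4\theta^2}\le\frac{8\theta^2n}{3K^D}.$$
By Pinsker's inequality, it is at least $1/2$. Thus $n\ge3K^D/(16\theta^2)$, which is the stated bound. ∎

### C.2 The trees for Theorem 4(b)

Let $k=\lfloor(S-4)/6\rfloor$ and $\theta=3\cdot16^k\varepsilon/H\le1/4$. Number the actions $0,\dots,K-1$. Only their parity matters, and bits are added modulo two.

The tree is divided into *blocks*. Each block has a level in $\{0,\dots,k\}$, an entry node, and a hidden *type* $b\in\{0,1\}$. The root is the entry of the only block of level $k$.

**Level 0.** There are four states, $F,E,B_0,B_1$. Rewards at $F$ and $E$ are fair bits. The reward at $(B_\sigma,a)$ is Bernoulli with mean $1/2+\theta(-1)^{\sigma+a}$. Each action at the entry has two equally likely children, indexed by $i\in\{0,1\}$. Every later AVG node has one child, with unchanged state.

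In a block of type $0$, all nodes are in state $F$. In a block of type $1$, the entry is in state $E$ and child $i$ is in state $B_{\xi+i}$. Here $\xi$ is an independent fair bit attached to the block.

**Level $\ell\ge1$.** There are four *undecided* states $(\ell,b,\sigma)$ and two *decided* states $[\ell,u]$, where $b,\sigma,u$ are bits. All rewards are zero. The entry of a block of type $b$ is in state $(\ell,b,0)$.

Each AVG node has $m$ equally likely children. Child $0$ is an *exit*: it is the entry of a block of level $\ell-1$. The other $m-1$ children stay in the block and receive *marks*. One mark is a star, $(m-2)/2$ are zeros, and $(m-2)/2$ are ones. The marks are arranged uniformly at random, independently at every AVG node. States propagate as follows.

- From $[\ell,u]$, the exit has type $u$, and all other children are in state $[\ell,u]$.
- From $(\ell,b,\sigma)$ under action $a$, the exit has type $0$. The starred child is in state $[\ell,\sigma+ab]$. A child marked $\sigma'$ is in state $(\ell,b,\sigma')$.

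Every realization unfolds the same MDP, which has $6k+4\le S$ states.

**Lemma 5.** *The root values for types $1$ and $0$ differ by more than $2\varepsilon$.*

*Proof.* Let $\Delta_\ell$ be the value of an entry of type $1$ minus that of an entry of type $0$, at level $\ell$. Then $\Delta_0=\gamma\theta H$. Put $q=1/m$, so that $1-\gamma\le q$.

At level $\ell\ge1$, let $W_u$ be the value of an exit of type $u$. The decided states have values $D_u=\gamma(qW_u+(1-q)D_u)$, so
$$D_1-D_0=\frac{\gamma q\,\Delta_{\ell-1}}{1-\gamma+\gamma q}\ge\frac\gamma2\Delta_{\ell-1}.$$
The undecided states have values
$$U_{b,\sigma}=\gamma\Big(qW_0+q\max_aD_{\sigma+ab}+(1-2q)\bar U_b\Big),\qquad\bar U_b=\tfrac12(U_{b,0}+U_{b,1}).$$
The maximum equals $D_1$ if $b=1$, and $D_\sigma$ if $b=0$. Hence $U_{1,0}=\bar U_1$ and $U_{0,0}\le\bar U_0$, and
$$\Delta_\ell\ge\bar U_1-\bar U_0=\frac{\gamma q(D_1-D_0)}{2(1-\gamma+2\gamma q)}\ge\frac{\gamma^2}{12}\Delta_{\ell-1}\ge\frac{\Delta_{\ell-1}}{16}.$$
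Thus $\Delta_k\ge3\gamma\varepsilon>2\varepsilon$. ∎

### C.3 Proof of Theorem 4(b)

We tell the planner the index of every child it receives, which can only help it. The shape of the tree is fixed, so transitions then carry no information. Only the rewards below the entries of level-$0$ blocks depend on the hidden states.

An *$\ell$-reader* is a randomized procedure that adaptively reads the types of level-$\ell$ blocks, named by their addresses, and has no other access to the tree. We turn the planner into a $0$-reader and then climb one level at a time. Each simulation postpones reading a type for as long as it can, a device familiar from composition theorems in query complexity [17]. The next two lemmas hold for either type of the root.

**Lemma 6.** *A planner with at most $n$ calls can be simulated exactly by a $0$-reader with at most $4\theta^2n$ reads in expectation.*

*Proof.* Given their types, the level-$0$ blocks are independent. In one block, flip each reward obtained below the entry whenever $i+a$ is odd, where $i$ is the index of the entry's child on the path and $a$ is the action called. For type $0$, the resulting bits are independent and fair. For type $1$, they are independent given $\xi$, with mean $1/2+\theta(-1)^\xi$.

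Let $p_b(w)$ be the probability that the first $t$ bits form the word $w$, and let $\rho=\sqrt{1-4\theta^2}$. Then
$$p_b(w)\ge(\rho/2)^t.\tag{6}$$
This is clear for $b=0$. For $b=1$, it is the inequality of arithmetic and geometric means, applied to the two values of $\xi$.

Before each bit of an unread block, the reader reads its type with probability $1-\rho\le4\theta^2$. If the type remains unread, it supplies a fair bit. Otherwise, after a history $w$ of length $t$, it supplies the bit $u$ with probability
$$\frac{p_b(wu)-(\rho/2)^{t+1}}{p_b(w)-\rho(\rho/2)^t}.$$
These two numbers are nonnegative by (6), and they sum to one. By induction on $t$, the denominator is the probability of producing $w$ and having read the type before the next bit. The word $wu$ is produced without a read with probability $(\rho/2)^{t+1}$. Its total probability is therefore $p_b(wu)$, as required. ∎

**Lemma 7.** *Let $1\le\ell\le k$. An $(\ell-1)$-reader with $R$ reads in expectation can be simulated exactly by an $\ell$-reader with at most $6R/m$ reads in expectation.*

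*Proof.* The types of the level-$\ell$ blocks depend only on higher levels. Given these types, the marks in different level-$\ell$ blocks are independent, so we describe the simulation in one block, of type $b$.

A *question* asks for the type of one of the block's exits. It determines a path from the entry to the MAX node above that exit, where an *edge* is one transition. If the path has no star, the answer is $0$. Otherwise, suppose that its first starred edge leaves the node $x$ by action $a$. The answer is then $\sigma(x)+ab$, where $\sigma(x)$ is the mark of $x$, or $0$ if $x$ is the entry.

Call an edge *new* if it lies on no earlier path. The new edges of a path form a final segment of it. Call a question *bad* if one of its first two new edges is starred, or if it is question number $m/2$ in this block.

Condition on the positions of all stars, and consider a question before the first bad one. There are three cases.

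1. Its path has no star. The answer is $0$.
2. Its first star lies on an earlier path. That path has the same first star, so the earlier answer is repeated.
3. Its first star is on a new edge, leaving a node $x$. At least two new edges precede this one, so the AVG node above $x$ lies on no earlier path. No earlier answer depends on the arrangement of zeros and ones at that AVG node. Hence $\sigma(x)$ is a fair bit independent of the past, and so is the answer $\sigma(x)+ab$.

None of these rules involves $b$. The reader therefore draws the stars along each requested path, and answers by these rules until a question is bad. At that point it reads $b$. It then draws the marks from their conditional law given $b$, the revealed stars and the previous answers, and answers truthfully from then on. This reproduces the joint law of all answers.

It remains to count reads. Consider question $t<m/2$ in an unread block. The three rules use only stars on requested paths, so an unrevealed star is uniform among the unexamined edges of its AVG node. At most $t-1$ edges of any AVG node have been examined. Each new edge is thus starred with conditional probability at most $1/(m-t)\le2/m$, and the question is bad with conditional probability at most $4/m$.

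Summed over all blocks, these questions cause at most $4R/m$ reads in expectation. The expected number of blocks that receive $m/2$ questions is at most $2R/m$. ∎

By Lemmas 6 and 7, a planner with $n$ calls is simulated by a $k$-reader with at most $4\theta^2n(6/m)^k$ reads in expectation. This reader can read only the type of the root. Until it does so, it behaves identically for both types. By Lemma 5, it must therefore read with probability at least $1/2$. Hence
$$n\ge\frac{(m/6)^k}{8\theta^2}=\Big(\frac m{1536}\Big)^k\frac{H^2}{72\,\varepsilon^2}.\qquad∎$$

### C.4 Proof of Corollary 1

The upper bound follows from Theorem 3 if $N\le H$, and from Theorems 1 and 2 otherwise.

For the lower bound, let $M=\min\{N,H\}$. Since $\gamma^2\ge2^{-1/2}$, Theorem 4(a) gives the factor $K^{(S-2)/2}\ge K^{2S/5}$. If $M<3072^2$, then $M\le K^{24}$ and this suffices. Otherwise, apply Theorem 4(b) with an even $m\in[M/2,M]$. Since $\lfloor(S-4)/6\rfloor\ge S/15$ for $S\ge10$, it gives the factor $M^{S/30}$. The geometric mean of the two bounds has the stated form. ∎

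## References

[1] J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NIPS*, 2016. arXiv:2604.14974.

[2] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[3] M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *IJCAI*, 1999.

[4] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

[5] D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.

[6] E. Leurent, O.-A. Maillard. Monte-Carlo graph search: the value of merging similar states. *ACML*, 2020.

[7] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021. arXiv:2106.11519.

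[8] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

[9] K. G. Larsen, A. Skou. Bisimulation through probabilistic testing. *Information and Computation*, 1991.

[10] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.

[11] D. P. Bertsekas, D. A. Castañon. Adaptive aggregation methods for infinite horizon dynamic programming. *IEEE Transactions on Automatic Control*, 1989.

[12] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[13] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[14] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, 1956.

[15] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

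[16] S. Kiefer, Q. Tang. Approximate bisimulation minimisation. arXiv:2110.00326, 2021.

[17] D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.
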